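\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A multivariate CLT for typical weighted sums\\ with a Hilbert--Schmidt fourth-moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be independent centered vectors in $\R^k$ with identity covariance and finite fourth moments. For most unit vectors $\theta$, the law of $\sum\theta_jX_j$ is shown to be within $O((M+\tau)/n)$ of the normal law on convex sets, uniformly in $k$. Here $M$ is the average Hilbert--Schmidt norm of the fourth moment tensors, and $\tau$ is the part of the average of $\E|X_j|^4$ coming from $|X_j|^2>cn/\ln n$. For uniformly sub-Gaussian vectors and $n\ge Ck\ln n$ this gives the rate $k/n$, which is optimal, although $\E|X_j|^4\ge k^2$. The same bounds hold in total variation after adding Gaussian noise of size $n^{-A}$, for any fixed $A\ge1$.
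\end{abstract}

\section{Introduction and Main Results}

Throughout, $X_1,\dots,X_n$, $n\ge2$, are independent random vectors in $\R^k$ with $\E X_j=0$, $\operatorname{cov}(X_j)=I$ and $\E|X_j|^4<\infty$. They need not be identically distributed. We write $Z$ for an independent standard normal vector, $\Phi$ for its law, and $\mathfrak B$ for the convex Borel subsets of $\R^k$. For $\theta$ in the unit sphere $S^{n-1}$, which carries the uniform probability measure $\lambda_{n-1}$, put
\[
S_\theta=\sum_{j=1}^n\theta_jX_j,\qquad
\Delta(\theta)=\sup_{B\in\mathfrak B}|\PP(S_\theta\in B)-\Phi(B)|,\qquad
\delta^4=\frac1n\sum_{j=1}^n\E|X_j|^4 .
\]

For equal weights and identically distributed summands, Sazonov \cite{Saz} proved that $\Delta(\theta)\le C(k)\E|X_1|^3/\sqrt n$. Bentkus \cite{Ben} obtained $C(k)=O(k^{1/4})$. Recent preprints give an absolute constant (Ling \cite{Ling}) and fourth-moment bounds of order $k/\sqrt n$ (Zhilova \cite{Zh}). For lattice laws the order $n^{-1/2}$ is exact.

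Klartag and Sodin \cite{KS} discovered that, for $k=1$, typical weights give the order $1/n$. Ayvazyan and Ulyanov \cite{AU} extended this to every dimension: outside a set of weights of small measure $\rho$,
\begin{equation}\label{AU}
\Delta(\theta)\le C(k)\ln^2(1/\rho)\,\frac{\delta^4}{n},
\end{equation}
with an unspecified $C(k)$. For identically distributed summands with five moments, Edgeworth corrections with error $O(n^{-3/2})$ were found by Bobkov \cite{Bob} for $k=1$, and by Ayvazyan \cite{Ay} for fixed $k$ and vanishing third moments. Dependent scalar summands are treated in \cite{BCG,Kl}, and statistical applications of random weights in \cite{PU}.

Since $\delta^4\ge k^2$, an estimate of the form \eqref{AU} says nothing when $k\gg\sqrt n$, even if $C(k)$ is bounded. We show that, apart from a tail term, the error is governed by a smaller quantity. With $X_j'$ an independent copy of $X_j$, set
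\[
m_j=\big(\E\ip{X_j}{X_j'}^4\big)^{1/2},\qquad \tau_j(s)=\E|X_j|^4\one\{|X_j|^2>s\},
\]
and let $M$ and $\tau(s)$ be the averages of $m_j$ and $\tau_j(s)$ over $j$. The number $m_j$ is the Hilbert--Schmidt norm of the tensor $\E X_j^{\otimes4}$, whereas $\E|X_j|^4$ is its trace. As $\E\ip{X_j}{X_j'}^2=k$, we have $k\le m_j\le\E|X_j|^4$.

\begin{theorem}\label{T1}
There are absolute constants $C,c>0$ with the following property. Let $0<\rho<1$, $\ell=\ln(3/\rho)$ and $s=cn/(\ell\ln n)$. Then there is a set $\mathcal Q\subseteq S^{n-1}$ with $\lambda_{n-1}(\mathcal Q)\ge1-\rho$ such that
\begin{equation}\label{main}
\Delta(\theta)\le C\ell^2\,\frac{M+\tau(s)}{n}\qquad\text{for all }\theta\in\mathcal Q .
\end{equation}
\end{theorem}

The hypotheses are those of \eqref{AU}, and $M+\tau(s)\le2\delta^4$. So for $\rho\le1/2$ the theorem contains \eqref{AU} with an absolute constant. Its main point is that $M+\tau(s)$ can be smaller than $\delta^4$ by a factor of order $k$.

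\begin{corollary}\label{C1}
Let $K\ge1$ and $n\ge CK\ell k\ln n$, with $C$ a large absolute constant. For $\theta\in\mathcal Q$ the following hold.

(a) If $|X_j|^2\le Kk$ a.s.\ and $\E\ip{X_j}u^4\le L|u|^4$ for all $j,u$, then $\Delta(\theta)\le CL\ell^2k/n$.

(b) If $\E e^{\ip{X_j}u}\le e^{K|u|^2/2}$ for all $j,u$, then $\Delta(\theta)\le CK^2\ell^2k/n$.
\end{corollary}

Thus, for fixed $K$ and $L$, typical weighted sums are asymptotically normal on convex sets whenever $k=o(n/\ln n)$. No symmetry, smoothness or independence of coordinates is needed. Theorem~\ref{T1} is deduced from an estimate for arbitrary sets.

\begin{theorem}\label{T2}
For every $A\ge1$, Theorem~\ref{T1} remains true, with $C,c$ depending only on $A$, when $\Delta(\theta)$ is replaced by
\[
\sup_{B\ \mathrm{Borel}}\big|\PP(S_\theta+n^{-A}Z\in B)-\Phi(B)\big| .
\]
\end{theorem}

Some noise is necessary here, since $S_\theta$ may be discrete. The next statement shows that both terms in \eqref{main} are needed.

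\begin{proposition}\label{P1}
(a) For all $k,n$ and every $M\ge2\sqrt{3k(k+2)}$ there are identically distributed $X_j$ with this value of $M$ such that $\tau(s)\le CM$ for $s\ge3M$, and
\[
\Delta(\theta)\ge c\min\{1,M/n\}\qquad\text{for every }\theta\in S^{n-1}.
\]
The constants are absolute. For the smallest such $M$, the $X_j$ satisfy the condition of Corollary~\ref{C1}(b) with $K=2$.

(b) For large $n$ and $k=\lceil\sqrt n\rceil$ there are identically distributed $X_j$ with $M=o(n)$ and $\tau(16n\ln n)=0$, for which $\lambda_{n-1}\{\Delta\ge1/6\}\to1$.
\end{proposition}

Hence, for fixed $\rho$, the order $M/n$ is optimal in the range $n\ge CM\ln n$, and $k=o(n)$ is necessary for normal approximation over the sub-Gaussian class. The level $s$ is optimal up to a factor of order $\ln^2n$. We do not know whether $\ln n$ can be removed from $s$, and we make no claim of optimality in $\rho$.

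The proofs in \cite{KS,AU} use characteristic functions. We instead average a squared density over Gaussian weights. This brings in two independent copies of the sample, a standard device for random projections \cite{DF,BCG,Kl}, and leads to an inverse determinant of order $2k$. The difficulty is that the average can blow up when the two copies nearly coincide in some direction. Lemma~\ref{L3} builds a random matrix which compensates for such directions, and Lemma~\ref{L4} bounds the compensated determinant. This gives the square root of the desired rate. A convolution argument then squares the error.

\section{Notation and auxiliary results}

\emph{Notation.} The Euclidean norm of a vector or tensor is $|\cdot|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_1$ are the operator and trace norms, and inequalities are in the sense of quadratic forms. For signed measures, $\|\cdot\|$ is the total variation norm and products are convolutions. Constants $C,c$ may change from line to line. They are absolute, except that they may depend on $A$ where $A$ occurs. The variables $g_1,g_2,\dots$ are independent standard normal variables, independent of the $X_j$. Given a filtration $(\mathcal F_t)$, we write $\E_t$ and $\PP_t$ for conditioning on $\mathcal F_t$.

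Let $\varphi_\Sigma$ be the centered normal density with covariance $\Sigma$, and $\varphi=\varphi_I$ on $\R^k$. Let $\Phi_v$ be the law of $\sqrt vZ$. Its derivative $\Phi_v'$ in $v$ has density $(|x|^2/v-k)\varphi_{vI}(x)/(2v)$, and $\Phi_v''=\Phi_{v/2}'\Phi_{v/2}'$. Therefore
\begin{equation}\label{heat}
\|\Phi_v'\|\le\sqrt k/v,\qquad\|\Phi_v''\|\le4k/v^2,\qquad\|\Phi_v-\Phi\|\le4\sqrt k\,|v-1| .
\end{equation}

Given weights $a_j$ and an index set $G$, let $\mu_G$ be the law of $\sum_{j\in G}a_jX_j$ with the weights held fixed. Let $\nu_G$ be the centered normal law with the same covariance. We write $\mu_j,\nu_j$ for $G=\{j\}$, and $\mu,\nu$ for the full index set. The tensors $\kappa_j=\E X_j^{\otimes3}$ satisfy
\begin{equation}\label{third}
|\kappa_j|^2=\E\ip{X_j}{X_j'}^3\le\sqrt k\,m_j .
\end{equation}
Put $\gamma=\Phi_{1/64}$. For a symmetric $3$-tensor $\kappa$, let $H(\kappa)$ be the signed measure with density $-\frac16\ip{\kappa}{\nabla^3\varphi_{I/64}}$. Then $H(\kappa)=H_0(\kappa)\Phi_{1/128}$, where $H_0$ is defined in the same way with $\varphi_{I/128}$. Orthogonality of Hermite polynomials gives $\|H(\kappa)\|\le\|H_0(\kappa)\|\le C|\kappa|$.

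\begin{lemma}\label{L1}
If $s>0$ and $a_j^2s\le1$, then
\[
\|(\mu_j-\nu_j)\gamma-a_j^3H(\kappa_j)\nu_j\|\le Ca_j^4(m_j+\tau_j(s)).
\]
\end{lemma}

\begin{proof}
The translate of $\gamma$ by $t/8$ has density $e^{\ip xt-|t|^2/2}$ with respect to $\gamma$ at the point $x/8$. Expand this as $\sum_{q\ge0}h_q(x;t)$, with $h_q$ homogeneous of degree $q$ in $t$. Terms of different degrees are orthogonal in $L^2(\Phi)$, and $\int h_q(x;t)h_q(x;t')\,d\Phi(x)=\ip t{t'}^q/q!$. Let $r(t)=\sum_{q\ge4}h_q(\cdot\,;t)$, $Y=8a_jX_j$ and $Y'=8a_jX_j'$. Then
\[
\big\|\E\, r(Y)\one\{|Y|\le8\}\big\|_{L^2(\Phi)}^2
=\E\sum_{q\ge4}\frac{\ip Y{Y'}^q}{q!}\one\{|Y|,|Y'|\le8\}\le Ca_j^8m_j^2 .
\]
For $|t|\ge1$ we have $\|r(t)\|_{L^1(\Phi)}\le1+\sum_{q\le3}|t|^q\le5|t|^4$. Also, $|Y|>8$ implies $|X_j|^2>s$. Hence
\[
\|\mu_j\gamma-\gamma-a_j^2\Phi_{1/64}'-a_j^3H(\kappa_j)\|\le Ca_j^4(m_j+\tau_j(s)).
\]
By \eqref{heat}, $\|\nu_j\gamma-\gamma-a_j^2\Phi_{1/64}'\|\le Cka_j^4\le Cm_ja_j^4$. Finally, \eqref{heat} and \eqref{third} give
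\[
\|H(\kappa_j)-H(\kappa_j)\nu_j\|\le C|\kappa_j|\min\{1,\sqrt k\,a_j^2\}\le C|\kappa_j|k^{1/4}|a_j|\le Cm_j|a_j| .\qedhere
\]
\end{proof}

\begin{lemma}\label{L2}
Let $a_j=g_j/\sqrt n$, $s>0$ and $b=M+\tau(s)$. Let $p\ge2$ satisfy $p^2k\le n$. For every $F\subseteq\{1,\dots,n\}$, the random variable
\[
\|(\mu_F-\nu_F)\Phi_{1/16}\|\,\one\{\max_jg_j^2\le n/s\}
\]
has $L^p$ norm at most $Cp^2b/n$.
\end{lemma}

\begin{proof}
We use the composition method of Lindeberg and Bergstr\"om on two levels. For probability measures $\alpha_i,\beta_i,\pi$, telescoping twice gives
\begin{equation}\label{tel}
\Big\|\Big(\prod_i\alpha_i-\prod_i\beta_i-\sum_i(\alpha_i-\beta_i)\prod_{l\ne i}\beta_l\Big)\pi^2\Big\|
\le\Big(\sum_i\|(\alpha_i-\beta_i)\pi\|\Big)^2 .
\end{equation}
Split $F$ into at most $\lceil\sqrt n\rceil$ groups $G$, each of size at most $\lceil\sqrt n\rceil$. Put
\[
e_G=\sum_{j\in G}a_j^4(m_j+\tau_j(s)),\qquad u_G=\sum_{j\in G}|a_j|^3|\kappa_j|,\qquad\kappa_G=\sum_{j\in G}a_j^3\kappa_j,
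\]
\[
Y=\sum_Ge_G+\Big|\sum_G\kappa_G\Big|+\sum_Gu_G^2+\Big(\sum_G|\kappa_G|\Big)^2 .
\]
Assume $\max g_j^2\le n/s$. Lemma~\ref{L1} and \eqref{tel} with $\pi=\gamma$ give
\[
r_G:=\|(\mu_G-\nu_G)\gamma^2-H(\kappa_G)\nu_G\gamma\|\le Ce_G+C(u_G+e_G)^2 .
\]
Applying \eqref{tel} to the groups, with $\pi=\gamma^2$, we obtain
\[
\|(\mu_F-\nu_F)\gamma^4\|\le C\Big|\sum_G\kappa_G\Big|+\sum_Gr_G+C\Big(\sum_G(|\kappa_G|+r_G)\Big)^2 .
\]
If $Y\le1$, the right side is at most $CY$. If $Y>1$, the left side is at most $2\le2Y$. Since $\gamma^4=\Phi_{1/16}$, it remains to bound $Y$.

By Minkowski's inequality, $\|\sum e_G\|_{L^p}\le Cp^2b/n$. By Gaussian hypercontractivity \cite{Jan}, a polynomial of degree at most three in the $g_j$, with values in a Euclidean space, has $L^q$ norm at most $q^{3/2}$ times its $L^2$ norm, for $q\ge2$. We have $\E|\kappa_G|^2=15n^{-3}\sum_{j\in G}|\kappa_j|^2$ for any index set $G$, and $\sum_j|\kappa_j|^2\le\sqrt k\,nb$ by \eqref{third}. So the second term of $Y$ has $L^p$ norm at most $Cp^{3/2}(\sqrt k\,b)^{1/2}/n\le Cp^2b/n$. By the same facts and the Cauchy--Schwarz inequality, within groups for the third term and across groups for the fourth, these two terms have $L^p$ norm at most
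\[
Cp^3n^{-3}\sqrt n\sum_j|\kappa_j|^2\le Cp^3\sqrt{k/n}\;b/n\le Cp^2b/n .\qedhere
\]
\end{proof}

From now on $\beta=10^{-3}$. In the next two lemmas the $t$-th random vector is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

\begin{lemma}\label{L3}
Let $v_1,\dots,v_n$ be random vectors in $\R^d$, $d\le n$, with $|v_t|^2\le\beta^2/(120\ln n)$ and $\E v_tv_t^T\le(2/n)I$. There are sets $\mathcal K_t\subseteq\R^d\setminus\{0\}$, determined by $\mathcal F_{t-1}$, such that almost surely, for all $t\le n$,
\begin{equation}\label{lower}
\sum_{j\le t}(v_jv_j^T-\E v_jv_j^T)\ge-\beta I-\sum_{j\le t}\E_{j-1}\big[v_jv_j^T\one\{v_j\in\mathcal K_j\}\big],
\end{equation}
and such that $h=\sum_{j\le n}\PP_{j-1}(v_j\in\mathcal K_j)$ satisfies $\E e^{\beta h/40}\le e^{1/n}$.
\end{lemma}

\begin{proof}
We take the trace exponential of Ahlswede and Winter \cite{AW} and exponentiate it once more. Put $\alpha=\beta/20$, $\lambda=6\beta^{-1}\ln n$ and $L_0=-2(\ln n)I$. Given $L_{t-1}$, define
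\[
\mathcal K_t=\{v:\lambda\ip v{e^{L_{t-1}}v}>\alpha\},\qquad U=\lambda v_tv_t^T,\qquad V=(1-5\alpha)\E_{t-1}[U\one\{v_t\notin\mathcal K_t\}],
\]
and $L_t=L_{t-1}+V-U$. Since $0\le U,V\le\alpha I$,
\[
e^{V-U}\le I+V-U+2V^2+2U^2\le I+(1+2\alpha)V-(1-2\alpha)U .
\]
Let $z=\tr(e^{L_{t-1}}U)$. The Golden--Thompson inequality $\tr e^{P+Q}\le\tr(e^Pe^Q)$ yields
\begin{equation}\label{incr}
\tr e^{L_t}-\tr e^{L_{t-1}}\le(1-3\alpha)\E_{t-1}[z\one\{z\le\alpha\}]-(1-2\alpha)z .
\end{equation}
The right side is at most $\alpha$. Thus $\tr e^{L_t}\le1/n+\alpha n\le n$, and so $L_t\le(\ln n)I$. This gives \eqref{lower}, because $3\lambda^{-1}\ln n+10\alpha=\beta$.

For $z\ge0$ we have
\[
e^{-(1-2\alpha)z}\le1-(1-3\alpha)z\one\{z\le\alpha\}-\tfrac\alpha2\one\{z>\alpha\}.
\]
Together with \eqref{incr}, this shows that $\exp\big(\tr e^{L_t}+\frac\alpha2\sum_{j\le t}\PP_{j-1}(v_j\in\mathcal K_j)\big)$ is a supermartingale. Its initial value is at most $e^{1/n}$.
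\end{proof}

Let $J=\diag(I_k,-I_k)$. For a $k\times k$ matrix $D\ge0$ and a symmetric $2k\times2k$ matrix $W$, put
\[
\Lambda(D)=\diag(I+D,I+D),\qquad T(D,W)=J\Lambda(D)-W .
\]
Call $(D,W)$ \emph{$r$-admissible} if $-r\Lambda(D)\le W\le r\Lambda(D)$. The matrices $T(D,W)$ with $(D,W)$ $\frac12$-admissible form a convex set $\mathcal T$. From $T=\Lambda^{1/2}(J-\Lambda^{-1/2}W\Lambda^{-1/2})\Lambda^{1/2}$ we see that $\|T^{-1}\|\le2$ on $\mathcal T$. In particular, $\ln|\det T|$ is $2$-Lipschitz on $\mathcal T$ in the trace norm.

\begin{lemma}\label{L4}
There is an absolute constant $c_*\in(0,1/64]$ such that the following holds. Let $k/n\le\eta\le c_*$, and let $w_1,\dots,w_n$ be random vectors in $\R^{2k}$ with
\[
|w_t|^2\le c_*,\qquad\E w_tw_t^T\le\frac2nI,\qquad|\E w_t^{\otimes4}|\le\frac{4\eta}n,\qquad\E\ip{w_t}{Jw_t}^2\le\frac{4\eta}n .
\]
Put $W_t=\sum_{j\le t}(w_jw_j^T-\E w_jw_j^T)$. Let $0=D_0\le D_1\le\dots\le D_n$ be adapted, and let $\mathcal A_t$ be the event that $(D_j,W_j)$ is $\frac14$-admissible for all $j\le t$. Then
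\[
\E\big[\one_{\mathcal A_n}e^{-6\tr D_n}|\det T(D_n,W_n)|^{-1}\big]\le e^{C\eta}.
\]
\end{lemma}

\begin{proof}
We follow a potential through rank-one updates, in the spirit of the barrier method \cite{BSS,SV}. On symmetric matrices define the nonnegative bilinear form
\[
[R,R']_t=\sum_{j>t}\E\ip{w_j}{Rw_j}\ip{w_j}{R'w_j},\qquad[R]_t^2=[R,R]_t .
\]
The expectation here is always over $w_j$ alone. The first two assumptions give
\begin{equation}\label{form}
|[R,R']_t|\le2c_*\|R\|\,\|R'\|_1 .
\end{equation}
An absolute constant $\alpha\ge1$ is fixed below, and $c_*$ is chosen after it, with $64\alpha c_*\le1$. Put
\[
\alpha_t=\alpha(2-t/n),\qquad\Psi_t(T)=-\ln|\det T|+\alpha_t[T^{-1}]_t^2 .
\]
With $R=T^{-1}$, the first and second derivatives of $\Psi_t$ at $T\in\mathcal T$ in a direction $Q$ are
\[
-\tr RQ-2\alpha_t[R,RQR]_t,\qquad\tr(RQ)^2+2\alpha_t[RQR]_t^2+4\alpha_t[R,RQRQR]_t .
\]
By \eqref{form}, their absolute values are at most $3\|Q\|_1$ and $C\|Q\|\,\|Q\|_1$.

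Work on $\mathcal A_{t-1}$. Write $T=T(D_{t-1},W_{t-1})$, $w=w_t$ and $Q=\E ww^T$. Both $T+Q$ and $T^*=T+Q-ww^T=T(D_{t-1},W_t)$ belong to $\mathcal T$. Now set
\[
R=(T+Q)^{-1},\quad V=Rww^TR,\quad\xi=\ip w{Rw},\quad\zeta=2\alpha_t[R,V]_t,\quad\omega=\alpha_t[V]_t^2 .
\]
By \eqref{form}, $|\xi|,|\zeta|,\omega\le2c_*\le1/32$. Since $\det T^*=(1-\xi)\det(T+Q)$ and $(T^*)^{-1}=R+V/(1-\xi)$,
\begin{equation}\label{jump}
e^{\Psi_t(T^*)-\Psi_t(T+Q)}=\frac1{1-\xi}\exp\Big(\frac\zeta{1-\xi}+\frac\omega{(1-\xi)^2}\Big)\le1+\xi+\zeta+C_1(\xi^2+\zeta^2+\omega).
\end{equation}
Here $C_1\ge1$ is a numerical constant, and we take $\alpha=2C_1$.

The number $\E_{t-1}(\xi+\zeta)$ is the derivative of $\Psi_t$ at $T+Q$ in the direction $-Q$. As $\|Q\|\,\|Q\|_1\le8k/n^2$, Taylor's formula gives
\[
\Psi_t(T+Q)+\E_{t-1}(\xi+\zeta)\le\Psi_t(T)+C\eta/n .
\]
The Hilbert--Schmidt assumption enters through
\[
\E_{t-1}[V]_t^2=\sum_{j>t}\big\langle\E w_j^{\otimes4},R^{\otimes4}\,\E w_t^{\otimes4}\big\rangle\le256\,\eta^2/n .
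\]
Hence $\E_{t-1}\omega\le C\eta^2/n$ and, by the Cauchy--Schwarz inequality, $\E_{t-1}\zeta^2\le C\eta^2[R]_t^2/n$. Moreover $\|R-T^{-1}\|\le8/n$, so
\[
\E_{t-1}\xi^2\le2\E_{t-1}\ip w{T^{-1}w}^2+n^{-2},\qquad[R]_t^2\le2[T^{-1}]_t^2+1 .
\]
Inserting these estimates in \eqref{jump}, we find
\[
\ln\E_{t-1}e^{\Psi_t(T^*)}\le\Psi_t(T)+\alpha\,\E_{t-1}\ip w{T^{-1}w}^2+\frac{C\eta^2}n[T^{-1}]_t^2+\frac{C\eta}n .
\]
On the other hand,
\[
\Psi_{t-1}(T)=\Psi_t(T)+\alpha_{t-1}\E_{t-1}\ip w{T^{-1}w}^2+\frac\alpha n[T^{-1}]_t^2 .
\]
For small $c_*$ we have $C\eta^2\le\alpha$, and so $\ln\E_{t-1}e^{\Psi_t(T^*)}\le\Psi_{t-1}(T)+C\eta/n$.

Replacing $D_{t-1}$ by $D_t$ keeps $T^*$ in $\mathcal T$ and changes $\Psi_t$ by at most $6\tr(D_t-D_{t-1})$. Therefore
\[
\one_{\mathcal A_t}\exp\big(\Psi_t(T(D_t,W_t))-6\tr D_t-C\eta t/n\big)
\]
is a supermartingale. It remains to note that $\Psi_0(J)\le8\alpha\eta$ and $\Psi_n=-\ln|\det|$.
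\end{proof}

\begin{lemma}\label{L5}
Let $0<\varepsilon\le1/2$ and $\Sigma\ge\varepsilon^2I_{2k}$, and let $(D,\Sigma-I)$ be $\frac12$-admissible. Then
\[
\int_{\R^k}\frac{\varphi_\Sigma(\sqrt2y,0)}{\varphi(y)}\,e^{-\ip y{Dy}/4}\,dy\le\varepsilon^{-C\tr D}\,|\det T(D,\Sigma-I)|^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $\Sigma$ in $k\times k$ blocks, and put $P=2I+D-\Sigma_{11}$ and $G=\Sigma_{22}+\Sigma_{21}P^{-1}\Sigma_{12}$. The assumptions give $P\ge I/2$, $G\ge\varepsilon^2I$ and $G+D\ge I/2$. By Schur's formula,
\[
|\det T(D,\Sigma-I)|=\det P\,\det(G+D).
\]
With $\Sigma_*=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$ we have $\varphi_\Sigma(\sqrt2y,0)=\varphi_{\Sigma_{22}}(0)\varphi_{\Sigma_*}(\sqrt2y)$. Also $I-D/2\le(I+D/2)^{-1}$ and $2I+D-\Sigma_*\ge P>0$. Gaussian integration therefore bounds the integral by
\[
\Big(\frac{\det(I+D/2)}{\det\Sigma_{22}\,\det(2I+D-\Sigma_*)}\Big)^{1/2}=\Big(\frac{\det(I+D/2)}{\det P\,\det G}\Big)^{1/2}.
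\]
Let $x_i\le x_i'$ be the ordered eigenvalues of $G$ and $G+D$. If $x_i\ge1/4$, then $\ln(x_i'/x_i)\le4(x_i'-x_i)$. Otherwise $x_i'-x_i\ge\max\{1/4,x_i'/2\}$, while $\ln(x_i'/x_i)\le x_i'+2\ln(1/\varepsilon)$. In both cases $\ln(x_i'/x_i)\le C(x_i'-x_i)\ln(1/\varepsilon)$. Hence $\det(G+D)\le\varepsilon^{-C\tr D}\det G$. Since $\det(I+D/2)\le e^{\tr D}$, the lemma follows.
\end{proof}

\begin{lemma}\label{L6}
For every $A\ge1$ there is $c_0=c_0(A)\in(0,1/4]$ such that the following holds. Let $a_j=g_j/\sqrt n$ and $\varepsilon=n^{-A}$. If $m_j+\tau_j(c_0n/\ln n)\le b$ for all $j\le n$, then
\[
\E\|\mu\Phi_{\varepsilon^2}-\Phi\|\le C\sqrt{b/n}.
\]
\end{lemma}

\begin{proof}
Constants $c_1\le c_*/2$ and $c_0\le\min\{c_1,\beta^2/240\}$, depending only on $A$, are fixed in Step~4. Put $\eta=b/n\ge k/n$. We may assume that $\eta$ is small in terms of $c_0,c_1$; then $n$ is large and $2k\le n$. Set
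\[
s=\frac{c_0n}{\ln n},\qquad x_j=\frac{X_j}{\sqrt n}\one\{|X_j|^2\le c_1n\},\qquad\chi_j=\one\{|X_j|^2\le s\},\qquad p=\frac b{s^2}=\frac{\eta\ln^2n}{c_0^2n}.
\]
Then $\PP(\chi_j=0)\le p\le\beta$. Since $X_j$ is centered with identity covariance, the Cauchy--Schwarz inequality on the discarded events gives
\begin{equation}\label{means}
\E x_jx_j^T\le I/n,\qquad|\E x_j|^2\le p/n,\qquad|\E\chi_jx_j|^2\le p/n .
\end{equation}

\emph{Step 1: truncation.} Let $e_y(x)=(\ip yx^2-24|x|^2\ln n)_+$, and let $\bar e_j(y)=\E e_y(x_j)$ for fixed $y\in\R^k$. With $X=(X_1,\dots,X_n)$, call the pair $(X,y)$ \emph{good} if
\begin{enumerate}
\item[(i)] $|X_j|^2\le c_1n$ for all $j$;
\item[(ii)] all centered partial sums of the sequences $\chi_jx_jx_j^T$ and $(1-\chi_j)x_jx_j^T$ have operator norm at most $\beta$;
\item[(iii)] $\sum_j(e_y(x_j)+\bar e_j(y))\le1/n$.
\end{enumerate}
Condition (i) fails with probability at most $\eta/c_1^2$. For (ii) we use the matrix Freedman inequality \cite{Tr}. It states that a symmetric $k\times k$ martingale starting at $0$, with increments of norm at most $r$ and predictable quadratic variation of norm at most $v$, ever reaches norm $\beta$ with probability at most $2k\exp(-\beta^2/(2v+2r\beta/3))$. For the first sequence we may take $r=v=s/n$, and the bound is at most $1/n$. For the second, Doob's inequality in the Hilbert--Schmidt norm gives the bound $\beta^{-2}\sum_j\E(1-\chi_j)|x_j|^4\le\eta/\beta^2$.

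Given $X$ satisfying (i) and (ii), the vector $Y=\sum g_jx_j+\varepsilon Z$ is centered normal with covariance at most $2I$. Using $t_+\le8e^{t/8}$, we get $\E[e_Y(x)\mid X]\le C|x|^2n^{-3}$ for each $x$. By Markov's inequality, (iii) fails for $(X,Y)$ with conditional probability at most $C/n$. Define
\[
f(y)=\E_X\Big[\one\{(X,y)\text{ good}\}\,\varphi_{\varepsilon^2I}\Big(y-\sum_jg_jx_j\Big)\Big].
\]
This function depends on $g$, lies below the density of $\mu\Phi_{\varepsilon^2}$, and satisfies $\E\int f\ge1-C\eta$. Since $(\int|f-\varphi|)^2\le\int f^2/\varphi-2\int f+1$, it suffices to prove
\begin{equation}\label{second}
\E\int f^2/\varphi\le e^{C\eta}.
\end{equation}

\emph{Step 2: two copies.} Let $X'$ be an independent copy of $X$, with corresponding $x_j',\chi_j'$, and let $\mathcal F_t$ be generated by $(X_j,X_j')_{j\le t}$. The orthogonal map $O(u,u')=(u+u',u-u')/\sqrt2$ commutes with every $\Lambda(D)$. Put $w_j=O(x_j,x_j')$ and $\Sigma=\varepsilon^2I+\sum_jw_jw_j^T$. Integrating over $g$ first, we obtain
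\begin{equation}\label{copies}
\E\int\frac{f^2}\varphi=\E\int\one\{(X,y),(X',y)\text{ good}\}\,\frac{\varphi_\Sigma(\sqrt2y,0)}{\varphi(y)}\,dy .
\end{equation}
The $w_j$ satisfy the assumptions of Lemma~\ref{L4}. Indeed, $|w_j|^2\le2c_1$, $\E w_jw_j^T\le(2/n)I$, and
\[
|\E w_j^{\otimes4}|^2\le16\,\E\ip{x_j}{x_j'}^4\le16b^2/n^4,\qquad\E\ip{w_j}{Jw_j}^2=4\E\ip{x_j}{x_j'}^2\le4k/n^2 .
\]
Apply Lemma~\ref{L3} to $v_j=\chi_j\chi_j'w_j$, for which $|v_j|^2\le2c_0/\ln n$. With $\Gamma_j=x_jx_j^T+x_j'x_j'^T$, define
\[
D_t=\frac2\beta\sum_{j\le t}\Big(\E_{j-1}\big[\Gamma_j\one\{v_j\in\mathcal K_j\}\big]+(1-\chi_j)(1-\chi_j')\Gamma_j\Big).
\]
Let $W_t$ and $\mathcal A_n$ be as in Lemma~\ref{L4}.

\emph{Step 3: if $X$ and $X'$ satisfy (ii), then $\mathcal A_n$ occurs.} Fix $t$ and $z=O(u,u')$. Put $\xi_j=\ip u{x_j}$, $\xi_j'=\ip{u'}{x_j'}$ and
\[
q=\ip z{\Lambda(D_t)z}=|u|^2+|u'|^2+\ip u{D_tu}+\ip{u'}{D_tu'} .
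\]
Sums in this step run over $j\le t$. We have $w_jw_j^T\le2\diag(\Gamma_j,\Gamma_j)$. So \eqref{lower}, evaluated at $O(u,\pm u')$, and \eqref{means} give
\[
\sum\chi_j\chi_j'(\xi_j\pm\xi_j')^2\ge\sum\E\chi_j\chi_j'(\xi_j\pm\xi_j')^2-\beta q\ge\sum\E(\chi_j\xi_j^2+\chi_j'\xi_j'^2)-(\beta+2p)q .
\]
By (ii), the last expression is at least $\sum(\chi_j\xi_j^2+\chi_j'\xi_j'^2)-4\beta q$. Using both signs, we get
\[
\sum\big(\chi_j(1-\chi_j')\xi_j^2+\chi_j'(1-\chi_j)\xi_j'^2\big)+2\Big|\sum\chi_j\chi_j'\xi_j\xi_j'\Big|\le4\beta q .
\]
Thus the indices with $\chi_j=\chi_j'=1$ contribute at most $4\beta q$ to $2|\sum\xi_j\xi_j'|$. By (ii), $\sum(\xi_j^2+\xi_j'^2)\le2q$. So, by the Cauchy--Schwarz inequality, the indices with $\chi_j\ne\chi_j'$ contribute at most $2(4\beta q\cdot2q)^{1/2}\le6\sqrt\beta\,q$. Those with $\chi_j=\chi_j'=0$ contribute at most $\beta q$, by the definition of $D_t$.

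Finally, $2|\sum\E\xi_j\xi_j'|\le\beta q$ by \eqref{means}, and the centered sum of $\xi_j^2+\xi_j'^2$ has absolute value at most $2\beta q$ by (ii). Altogether,
\[
|\ip z{W_tz}|\le(8\beta+6\sqrt\beta)\,q\le q/4 .
\]

\emph{Step 4: proof of \eqref{second}.} Both $\tr(I/n-\E x_jx_j^T)$ and $|\E x_j|^2$ are at most $b/(c_1n^2)$. Therefore
\[
\|\Sigma-I-W_n\|_1\le2k\varepsilon^2+4\eta/c_1\le C\eta\le1/4 .
\]
On $\mathcal A_n$, the pair $(D_n,\Sigma-I)$ is thus $\frac12$-admissible, and $|\det T(D_n,\Sigma-I)|\ge e^{-C\eta}|\det T(D_n,W_n)|$. If $(X,y)$ and $(X',y)$ are good, then (iii) gives
\[
\ip y{D_ny}\le24\ln n\,\tr D_n+4/(\beta n).
\]
So the indicator in \eqref{copies} is at most $\one_{\mathcal A_n}e^{C\eta}n^{6\tr D_n}e^{-\ip y{D_ny}/4}$. Lemma~\ref{L5}, the Cauchy--Schwarz inequality and Lemma~\ref{L4} now yield
\[
\E\int\frac{f^2}\varphi\le e^{C\eta}\,\E\big[\one_{\mathcal A_n}|\det T(D_n,W_n)|^{-1/2}n^{C_2\tr D_n}\big]\le e^{C\eta}\big(\E\,n^{C_3\tr D_n}\big)^{1/2}.
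\]
Here $C_2$ and $C_3=2C_2+6$ depend on $A$, but not on $c_0$ or $c_1$.

Let $N_0$ be the number of $j$ with $\chi_j=\chi_j'=0$. Since $0\notin\mathcal K_j$, the event $v_j\in\mathcal K_j$ forces $\chi_j=\chi_j'=1$. Hence, with $h$ from Lemma~\ref{L3},
\[
\tr D_n\le\frac4\beta\Big(\frac{c_0h}{\ln n}+c_1N_0\Big).
\]
Fix $c_1$ and $c_0$ so that, in addition, $8C_3c_1/\beta\le1/2$ and $8C_3c_0/\beta\le\beta/40$. Then
\[
\big(\E\,n^{C_3\tr D_n}\big)^2\le\E e^{\beta h/40}\;\E\,n^{N_0/2}\le\exp\big(1/n+n^{3/2}p^2\big)\le e^{C\eta}.
\]
This proves \eqref{second}.
\end{proof}

\begin{lemma}\label{L7}
Let $A\ge1$, $N\ge2$, $\varepsilon=N^{-A}$ and $c_0=c_0(A)$. Consider $2N$ summands with weights $a_j=g_j/\sqrt N$. If $m_j+\tau_j(c_0N/\ln N)\le b$ for all $j\le2N$, then
\[
\E\|(\mu-\nu)\Phi_{2\varepsilon^2}\|\le Cb/N .
\]
\end{lemma}

\begin{proof}
We may assume $4b\le N$. Split the indices into halves $F,G$, and write
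\[
\mu-\nu=(\mu_F-\nu_F)(\mu_G-\nu_G)+(\mu_F-\nu_F)\nu_G+(\mu_G-\nu_G)\nu_F .
\]
By \eqref{heat}, $\E\|\nu_F\Phi_{\varepsilon^2}-\Phi\|\le C\sqrt{k/N}$. With Lemma~\ref{L6} this gives $\E\|(\mu_F-\nu_F)\Phi_{\varepsilon^2}\|\le C\sqrt{b/N}$, and the same holds for $G$. The weights of the two halves are independent, so the first term contributes at most $Cb/N$.

Outside an event of probability $C/N$, we have $\max g_j^2\le c_0^{-1}\ln N$, and both $\nu_F$ and $\nu_G$ have covariance at least $I/16$. By Lemma~\ref{L2}, applied to each half with $p=2$, the other two terms also contribute at most $Cb/N$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{T2}]
Take $c_0=c_0(2A+1)$ and $c=c_0/16$. Put $b=M+\tau(s)\ge k$. We may assume that $\ell^2b/n$ is smaller than a suitable constant, as the claim is trivial otherwise. Let $a_j=g_j/\sqrt n$. Then $\theta=g/|g|$ has law $\lambda_{n-1}$.

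Set $r=\lceil\ell\rceil$ and $N=\lfloor n/(4r)\rfloor$. Then $N\ge n/(8r)\ge n/(16\ell)\ge\sqrt n$, so $N$ is large and $s\le c_0N/\ln N$. At least $n/2$ indices satisfy $m_j+\tau_j(s)\le2b$. Among them choose $r$ disjoint blocks of size $2N$. Lemma~\ref{L7} with exponent $2A+1$ gives, after rescaling, for each block $G$,
\[
\E\|(\mu_G-\nu_G)\Phi_v\|\le C_4b/N,\qquad v=2N^{-2(2A+1)}N/n .
\]
Note that $16rv\le n^{-2A}$. Call $G$ \emph{regular} if this norm is at most $128C_4b/N$ and $\sum_{j\in G}g_j^2\ge N$. The blocks are irregular independently, each with probability at most $1/128+4/N\le1/64$.

Each of the following three events fails with probability at most $e^{-\ell}=\rho/3$.
\begin{enumerate}
\item At least $r/2$ blocks are regular. The probability of failure is at most $2^r64^{-r/2}$.
\item $\max g_j^2\le n/s$. The probability of failure is at most $2n^{1-8\ell}$.
\item For each of the $2^r$ sets $F$ whose complement is a union of blocks, the variable in Lemma~\ref{L2} is at most $C\ell^2b/n$. By that lemma with $p=2r$ and Markov's inequality, the probability of failure is at most $2^re^{-2r}$.
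\end{enumerate}
Suppose that all three occur. Let $U$ be the union of the regular blocks and $F$ its complement. Telescoping over the regular blocks gives
\[
\|(\mu_U-\nu_U)\Phi_{rv}\|\le Crb/N\le C\ell^2b/n .
\]
Also $\sum_{j\in U}a_j^2\ge rN/(2n)\ge1/16$, so $\|(\mu_F-\nu_F)\nu_U\|\le C\ell^2b/n$. Since $\mu-\nu=(\mu_U-\nu_U)\mu_F+(\mu_F-\nu_F)\nu_U$, we get
\[
\|(\mu-\nu)\Phi_{rv}\|\le C\ell^2b/n .
\]
Dilate by $\sqrt n/|g|\le4$. This turns $\mu$ into the law of $S_\theta$ and $\nu$ into $\Phi$. The variance of the noise becomes at most $16rv\le n^{-2A}$, and a further convolution makes it exactly $n^{-2A}$. Finally, $\|\Phi_{1+n^{-2A}}-\Phi\|\le4b/n$ by \eqref{heat}. The resulting inequality involves only $\theta$ and holds with probability at least $1-\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Apply Theorem~\ref{T2} with $A=3$. We remove the noise by an argument with sections; compare \cite[Lemma 3.1]{Ling}. Let $P=[-n^{-2},n^{-2}]^k$. For $B\in\mathfrak B$ put $B^+=B+P$ and $B^-=\{x:x+P\subseteq B\}$. These convex sets arise from $B$ by $k$ successive dilations or erosions along the coordinate axes. Each step changes a parallel line section by at most two intervals of length $n^{-2}$. By Fubini's theorem, $\Phi(B^+\setminus B^-)\le2k/n^2$. Since $\PP(n^{-3}Z\notin P)\le k/n^2$,
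\[
\PP(S_\theta+n^{-3}Z\in B^-)-k/n^2\le\PP(S_\theta\in B)\le\PP(S_\theta+n^{-3}Z\in B^+)+k/n^2 .
\]
Removing the noise therefore costs at most $3k/n^2\le3M/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
The assumption on $n$ ensures $s\ge4Kk$. If $\E\ip{X_j}u^4\le L|u|^4$ for all $u$, then $m_j^2\le L\,\E|X_j|^4\le L^2k^2$. In case (a), $\tau(s)=0$, and the claim follows. In case (b) we may take $L=CK^2$. Substituting $u=Z/\sqrt{2K}$ and averaging gives $\E e^{|X_j|^2/(4K)}\le2^{k/2}$. Hence
\begin{equation}\label{subg}
\tau_j(s)\le CK^2e^{-s/(8K)}2^{k/2}\le CK^2\qquad\text{for }s\ge4Kk ,
\end{equation}
and Theorem~\ref{T1} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
(a) Let $X_j=\sqrt{\xi_j}Z_j$, where all variables are independent, $Z_j$ has law $\Phi$, and $\xi_j$ equals $1/p$ with probability $p\le1/2$ and $0$ otherwise. Then $M=\sqrt{3k(k+2)}/p$, which lies between $\sqrt3k/p$ and $3k/p$. For $s\ge3M$, \eqref{subg} applied to $Z$ gives $\tau(s)\le C/p\le CM$. For $p=1/2$ the sub-Gaussian condition holds with $K=2$.

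The sum $S_\theta$ is distributed as $\sqrt VZ$, where $V=\sum\theta_j^2\xi_j$. The function $\psi(x)=(|x|^2/k)^{k/2}e^{(k-|x|^2)/2}$ takes values in $[0,1]$, and its positive superlevel sets are differences of two balls. Hence $|\E\psi(S_\theta)-\E\psi(Z)|\le2\Delta(\theta)$. A gamma integral gives
\[
\E\psi(\sqrt vZ)=\Big(1-\Big(\frac{v-1}{v+1}\Big)^2\Big)^{k/2}\E\psi(Z).
\]
By Jensen's inequality and $\E\ln(|Z|^2/k)\ge-2/k$, we have $\E\psi(Z)\ge1/e$. Consequently
\begin{equation}\label{lb}
\Delta(\theta)\ge c\,\E\min\{1,k(V-1)^2\}.
\end{equation}

Suppose first that the indices with $\theta_j^2>4p$ carry at least half of $\sum\theta_j^2$. There are at most $1/(4p)$ of them, so all their $\xi_j$ vanish with probability at least $3/4$. The rest of $V$ is at most $3/4$ with probability at least $1/3$, by Markov's inequality. Thus $\PP(V\le3/4)\ge1/4$, and \eqref{lb} gives $\Delta(\theta)\ge c$.

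Otherwise the indices with $1/(4n)\le\theta_j^2\le4p$ carry at least $1/4$ of $\sum\theta_j^2$. For $0\le t\le\sqrt k$, the expectation in \eqref{lb} is at least $(1-|\E e^{itV}|)/2$, and
\[
|\E e^{itV}|\le\exp\Big(-\frac p2\sum_j\big(1-\cos(t\theta_j^2/p)\big)\Big).
\]
The average of $p\sum_j(1-\cos(t\theta_j^2/p))$ over $t\in[0,\sqrt k]$ is at least
\[
c\sum_j\min\{p,k\theta_j^4/p\}\ge\frac c{16}\min\{1,k/(np)\}.
\]
A suitable choice of $t$ completes the proof of (a).

(b) With probability $1/n$, let $X_j$ be a \emph{spike}: a uniformly chosen signed coordinate vector multiplied by $4\sqrt{n\ln n}$. Otherwise let $X_j$ be uniform on $\{-t,t\}^k$, where $t^2=(1-16k^{-1}\ln n)/(1-1/n)$. For large $n$ this vector is centered, has identity covariance, and satisfies $|X_j|^2\le16n\ln n$. The triangle inequality for tensors gives $M\le256n\ln^2n/\sqrt k+Ck=o(n)$.

By the law of large numbers for the $g_j$, on a set of $\theta$ of measure tending to one, at least $n/2$ coordinates satisfy $|\theta_j|\ge1/(2\sqrt n)$. With probability at least $1-e^{-1/2}$, one of the corresponding $X_j$ is a spike. Its sign is symmetric, so $S_\theta$ then lies outside the cube $(-2\sqrt{\ln n},2\sqrt{\ln n})^k$ with conditional probability at least $1/2$. The complement of this cube has Gaussian measure at most $2k/n^2$. Since $(1-e^{-1/2})/2>1/6$, the claim follows.
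\end{proof}

\end{document}
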